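# A Short Analysis of Least Squares Sine Fitting on Quantized Data with Random Phase

Claude

*Autonomous unpublished manuscript*

**Abstract—** Carbone and Schoukens determined the bias of the least-squares estimator of the square amplitude of a quantized sine wave, and showed that its variance vanishes as the record grows. Their setting is a noise-free, coherently sampled input with uniform initial phase, and an ideal mid-tread quantizer without overload. This paper gives a short proof in the same setting. The estimate is a Riemann sum, and the error of its limit is a finite alternating sum. The first fact gives the limiting bias and variance. The second gives both the inconsistency of the estimator and an explicit bound on the limiting bias, of order $\Delta^{3/2}$ in the quantization step, which implies the original bound of order $\Delta^{4/3}$. A separate argument proves a precise form of the envelope bound that those authors conjectured for the limiting bias.

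**Index Terms—** Quantization, least squares, sine fitting, bias.

## I. Introduction

Quantization error is often treated as independent uniform noise. Under that model, a sine fit recovers the amplitude exactly in the limit of long records. When the input is noise-free, however, the error is a function of the signal, and part of it survives averaging.

### A. Sine Fitting and Quantization

Least-squares (LS) sine fitting is a standard step in testing analog-to-digital converters [2]. The fitted amplitude enters other figures of merit, so its systematic error needs a reliable bound. The proof of such a bound should be easy to check.

### B. The State of the Art

Carbone and Schoukens [1] expand the quantization error in Bessel functions. They compute the second and fourth moments of the fitted amplitude term by term, using a selection rule for fourfold trigonometric sums. They sum the limiting series with Nielsen's formula and bound it with Landau's inequality [3].

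The limiting amplitude is the fundamental of a quantized sine wave. This quantity is classical in the theory of describing functions [4] and of quantization spectra [5].

The closest other work is by Wang and Xu [6], who study the same reconstruction in the language of tight frames. They pass from sums to integrals and obtain the finite sum of square roots used below. They prove an upper bound of order $\Delta^{3/2}$, with an unspecified constant, by the Euler–Maclaurin formula. A separate trigonometric computation gives a matching lower bound at half-integer values of $A/\Delta$. Zhou and Xu [7] treat higher dimensions with Bessel asymptotics. Thus the passage to an integral, the closed form and the exponent $3/2$ are all known.

### C. The Main Results

The contribution here is a shorter proof. Its main step is the inequality (B.2), which comes from reflecting each half of a quantization cell onto the next. That one inequality bounds the limiting bias at every amplitude and shows that it is not identically zero. It replaces Landau's inequality in [1] and both estimates in [6].

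The device is Leibniz's argument for alternating series. Related cancellation estimates for rounding errors appear in [8].

Table I lists the results. Section III states them, and the Appendices contain the proofs. Appendices A–C prove the main theorem, and the remaining two prove complements.

**Table I. Properties of the estimator under Assumptions 1 and 2**

| Quantity | Property | Proof |
|---|---|---|
| Bias | tends to $4g(A+g)$, with $g$ as in (3); the excess is $O(N^{-2})$ for fixed $A,\Delta$ | App. A |
| Variance | is $O(N^{-2})$ for fixed $A,\Delta$ | App. A |
| Limiting bias | is $O(\Delta^{3/2})$ for bounded $A$, and nonzero at positive multiples of $\Delta/2$ | App. B |
| Finite records | exact bias and variance | App. C |
| Envelope | values of $g$ at the thresholds bound the limiting bias | App. D |
| Input offset | does not change the bound on $g$ | App. E |

## II. System Model and a Motivating Example

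The quantizer and its error are
$$Q(s)=\Delta\left\lfloor \frac{s}{\Delta}+\frac12\right\rfloor,\qquad q(s)=Q(s)-s,\qquad \Delta>0 .$$
Both are odd, apart from their values at the jumps. The positive thresholds are $\tau_k=(k-\frac12)\Delta$, $k\ge1$. The number of them that do not exceed $A$ is $p=\lfloor A/\Delta+\frac12\rfloor$.

As an example, let the input amplitude be $A=\Delta$. The output has three levels, and its fundamental has amplitude
$$\frac4\pi\int_0^{\pi/3}\Delta\cos t\,dt=\frac{2\sqrt3}{\pi}\Delta .$$
By Theorem 1 below, a long record overestimates $A^2$ by the factor $12/\pi^2\approx1.216$. The noise model instead predicts a bias of $\Delta^2/(3N)$, which tends to zero with the record length $N$.

## III. The LS Estimator of the Square Amplitude

### A. Signal and System

The assumptions are those of [1].

- **Assumption 1.** The data are $y_i=Q(s_i)$, where
$$s_i=-A\cos(k_i+\varphi),\qquad k_i=\frac{2\pi\lambda i}{N},\qquad i=0,\dots,N-1 .$$
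Here $A>0$, $N\ge3$, and $\lambda$ is an integer coprime to $N$.
- **Assumption 2.** The phase $\varphi$ is uniform on $[0,2\pi)$.

The cosine and sine regressors are orthogonal, each with square norm $N/2$. The LS estimator is therefore
$$\hat A^2=\frac4{N^2}\sum_{i,u=0}^{N-1}y_iy_u\cos(k_i-k_u). \tag{1}$$
Write $\operatorname{bias}(A,\Delta,N)=E(\hat A^2)-A^2$.

### B. Mathematical Modeling

Put $t_i=k_i+\varphi+\pi$, so that $s_i=A\cos t_i$. With $j^2=-1$, equation (1) says that
$$\hat A=|Z|,\qquad Z=\frac2N\sum_{i=0}^{N-1}\Phi(t_i),\qquad \Phi(t)=Q(A\cos t)\,e^{jt}. \tag{2}$$
Since $\lambda$ and $N$ are coprime, the $t_i$ are $N$ equally spaced points modulo $2\pi$. Each is uniformly distributed.

The results are expressed through
$$g=g(A,\Delta)=-\frac A2+\frac{2\Delta}{\pi}\sum_{k=1}^{p}\sqrt{1-\frac{\tau_k^2}{A^2}},\qquad A_1=A+2g\ge0, \tag{3}$$
and
$$\operatorname{bias}(A,\Delta)=A_1^2-A^2=4g(A+g).$$
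The function $g$ is that of [1, (E.1)].

### C. Bias and Variance

**Theorem 1.** *Under Assumptions 1 and 2, the following hold.*

**(a) Convergence.** *Let $\delta_N=11p\Delta/N$. Then $|\hat A-A_1|\le\delta_N$ for every $\varphi$, and*
$$0\le \operatorname{bias}(A,\Delta,N)-\operatorname{bias}(A,\Delta)\le\delta_N^2,\qquad \operatorname{Var}(\hat A^2)\le\delta_N^2(2A_1+\delta_N)^2 .$$
*In particular, as $N\to\infty$, the bias tends to $4g(A+g)$, the variance tends to $0$, and $E(\hat A)\to A+2g$.*

**(b) Size of the limiting bias.** *With $c=0.7857\ldots$ as in [1],*
$$|g|\le G:=\frac\Delta\pi\min\left\{1,\sqrt{\frac\Delta A}\right\}\le B:=\Delta^{4/3}\frac{\zeta(4/3)\,c}{\pi(2\pi A)^{1/3}} .$$
*Hence $|\operatorname{bias}(A,\Delta)|\le4AG+4G^2\le4AB+4B^2$. The last expression is the bound $B_1$ of [1].*

**(c) Inconsistency.** *If $A=M\Delta/2$ with $M$ a positive integer, then $g$ and $\operatorname{bias}(A,\Delta)$ are nonzero and have the sign $(-1)^M$. So for no $\Delta$ is the estimator consistent, or asymptotically unbiased, at all amplitudes.*

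**(d) Exact expressions.** *Let $z_k=2\pi kA/\Delta$ and $\theta_{iu}=k_i-k_u$. Then $\operatorname{bias}(A,\Delta,N)=4Ag+8h$, where*
$$g=\frac\Delta\pi\sum_{k\ge1}\frac{(-1)^k}{k}J_1(z_k),$$
$$h=\frac{\Delta^2}{\pi^2N^2}\sum_{i,u}\cos\theta_{iu}\sum_{k\ge1}\sum_{l\ge1}\frac{(-1)^{k+l}}{kl}\sum_{n\ge0}J_{2n+1}(z_k)J_{2n+1}(z_l)\cos\big((2n+1)\theta_{iu}\big).$$
*Moreover,*
$$\operatorname{Var}(\hat A^2)=\sum_{r\ne0}\Big(\sum_{m\in\mathbb Z}a_{mN-1}\,a_{(m+r)N-1}\Big)^2,$$
*where $a_n=\frac{4\Delta}{\pi n}\sum_{k=1}^p\sin\big(n\arccos\frac{\tau_k}{A}\big)$ for odd $n$, and $a_n=0$ for even $n$.*

### D. The Envelope of the Bias

The second bound $B_2$ of [1] is built from the numbers
$$b_n=-4\tau_n\,g(\tau_n,\Delta),\qquad n\ge1,$$
which are positive by Theorem 1(c). In [1], the location of the minima of $g$ rests on a numerical check, and the bounding property of $B_2$ is a conjecture. Both can be proved.

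**Proposition 2.** *Fix $\Delta$.*

*(a) The local minima of $g$ on $A>0$ are exactly the thresholds $\tau_n$. The limiting bias has no zero in $(0,\tau_1]$ and exactly two zeros in each $[\tau_n,\tau_{n+1}]$.*

*(b) For $0<A\le\tau_n$, we have $|\operatorname{bias}(A,\Delta)|\le\max\{b_1,\dots,b_n\}$.*

### E. Effect of an Input Offset

**Proposition 3.** *Add a real constant $d$ to every $s_i$, and replace $g$ by*
$$g_d=\frac1{2\pi}\int_0^{2\pi}q(A\cos t+d)\cos t\,dt .$$
*Then Theorem 1(b) holds unchanged, and Theorem 1(a) holds with $\delta_N=11(p+1)\Delta/N$.*

## IV. Results and Discussion

Parts (a)–(c) of Theorem 1 use only elementary calculus, with no infinite series or interchange of limits. The variance needs no fourth-moment calculation, because the estimate is close to $A_1$ at every phase. Bessel functions appear only in part (d), to recover the form in which [1] writes the finite-record bias.

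For $A=10.93\Delta$, formula (3) gives a limiting bias of $0.9398\ldots\Delta^2$. This agrees with [1, Fig. 6].

If $\lambda$ and $N$ share a factor, the record repeats $N'=N/\gcd(\lambda,N)$ distinct phases. Theorem 1 then applies with $N'$ in place of $N$, provided that $N'\ge3$. Repeating phases does not reduce the variance, which accounts for the sensitivity to the frequency ratio reported in [1].

Reference [1] also reports Monte Carlo observations on additive Gaussian noise, and on how the variance compares with the noise model and with the square bias. Those observations are not proved there, and they are not claimed here.

## V. Conclusions

For noise-free coherent records, the fitted amplitude converges to the fundamental of the quantized waveform, uniformly in the phase. The error of that fundamental is an alternating sum, controlled by its last two terms. These two facts yield the limiting bias, the vanishing variance, the inconsistency and the bound $B_1$ of [1].

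## Appendix A. The Riemann Sum: Proof of Theorem 1(a)

For $s\ge0$, the value $Q(s)$ is $\Delta$ times the number of thresholds $\tau_k\le s$. By symmetry,
$$\frac1\pi\int_0^{2\pi}\Phi(t)\,dt=\frac4\pi\int_0^{\pi/2}Q(A\cos t)\cos t\,dt=\frac{4\Delta}\pi\sum_{k=1}^p\int_0^{\arccos(\tau_k/A)}\cos t\,dt=A_1. \tag{A.1}$$
In particular, $E(Z)=A_1$.

The function $Q(A\cos t)$ is bounded by $p\Delta$ in modulus and is monotone on each half period. So the total variation of $\Phi$ over a period satisfies $V\le4p\Delta+2\pi p\Delta\le11p\Delta$.

The arcs $[t_i-\pi/N,\,t_i+\pi/N]$ tile the circle, so
$$Z-A_1=\frac1\pi\sum_i\int_{t_i-\pi/N}^{t_i+\pi/N}\big(\Phi(t_i)-\Phi(t)\big)\,dt .$$
On each half arc, the modulus of the integrand is at most the variation of $\Phi$ on that half arc. This is the usual argument for Koksma's inequality, and it gives
$$|Z-A_1|\le V/N\le\delta_N .$$
Since $A_1\ge0$, it follows that $|\hat A-A_1|\le\delta_N$. Finally,
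$$E(\hat A^2)-A_1^2=E|Z-A_1|^2\in[0,\delta_N^2],$$
$$\operatorname{Var}(\hat A^2)\le E\big[(\hat A^2-A_1^2)^2\big]\le\delta_N^2(2A_1+\delta_N)^2. \qquad\blacksquare$$

## Appendix B. The Alternating Sum: Proof of Theorem 1(b) and (c)

Subtract $A=\frac4\pi\int_0^{\pi/2}A\cos^2t\,dt$ from (A.1), and substitute $s=A\cos t$. This gives
$$g=\frac{2S}{\pi A},\qquad S=\int_0^Aq(s)w(s)\,ds,\qquad w(s)=\frac{s}{\sqrt{A^2-s^2}} . \tag{B.1}$$

Cut $[0,A]$ at the multiples of $\Delta/2$, into $M=\lceil2A/\Delta\rceil$ pieces. Only the last piece can be shorter than $\Delta/2$. Let $c_m>0$ be the integral of $|q|w$ over piece $m$, and put $c_0=0$. Inside piece $m$ the sign of $q$ is $(-1)^m$, so
$$(-1)^MS=c_M-(c_{M-1}-c_{M-2}+\cdots).$$

Now $|q(s)|$ is the distance from $s$ to $\Delta\mathbb Z$, so reflection in a cut point preserves it. The weight $w$ is strictly increasing. Reflecting piece $m$ onto piece $m+1$ therefore shows that $c_m<c_{m+1}$ whenever piece $m+1$ has full length. By pairing consecutive terms, the sum in parentheses lies in $[0,c_{M-1}]$. Thus
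$$c_M-c_{M-1}\le(-1)^MS\le c_M. \tag{B.2}$$

*Proof of (c).* If $A=M\Delta/2$, the last piece has full length, so the left side of (B.2) is positive. The limiting bias has the sign of $g$, because $A+g=(A+A_1)/2>0$.

*Proof of (b).* On a piece $[\alpha,\beta]$ we have $|q|\le\Delta/2$ and
$$\int_\alpha^\beta w\,ds=\sqrt{A^2-\alpha^2}-\sqrt{A^2-\beta^2}\le\sqrt{\beta^2-\alpha^2}\le\min\{A,\sqrt{A\Delta}\}.$$
By (B.2),
$$|S|\le\max\{c_{M-1},c_M\}\le\frac\Delta2\min\{A,\sqrt{A\Delta}\},$$
which is $|g|\le G$.

To compare $G$ with $B$, note that $\min\{1,x^{1/2}\}\le x^{1/3}$ for $x>0$. Also $\zeta(4/3)>3$ and $c>2/3$, so $\zeta(4/3)\,c>2>(2\pi)^{1/3}$. Taking $x=\Delta/A$ gives $G\le B$. $\blacksquare$

## Appendix C. Finite Records: Proof of Theorem 1(d)

Since $N\ge3$, we have $\sum_ie^{2jt_i}=0$. Hence $Z=A+W$, where $W=\frac2N\sum_iq(s_i)e^{jt_i}$. By (A.1), $E(W)=2g$. Therefore
$$\operatorname{bias}(A,\Delta,N)=4Ag+\frac4{N^2}\sum_{i,u}E\big[q(s_i)q(s_u)\big]\cos\theta_{iu}. \tag{C.1}$$

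As in [1], the Bessel form comes from two textbook expansions, the sawtooth series and the Jacobi–Anger identity:
$$q(A\cos t)=\frac\Delta\pi\sum_{k\ge1}\frac{(-1)^k}k\sin(z_k\cos t),$$
$$\sin(z\cos t)=2\sum_{n\ge0}(-1)^nJ_{2n+1}(z)\cos\big((2n+1)t\big).$$
The first converges boundedly for almost every $t$, and the second converges uniformly in $t$. Both may therefore be integrated term by term.

Orthogonality applied to $g=E[q(s_0)\cos t_0]$ gives the series for $g$. It also gives
$$E\big[\sin(z_k\cos t_i)\sin(z_l\cos t_u)\big]=2\sum_{n\ge0}J_{2n+1}(z_k)J_{2n+1}(z_l)\cos\big((2n+1)\theta_{iu}\big).$$
So the last term of (C.1) is $8h$.

The variance follows by a Fourier calculation like that in [6]. Computing as in (A.1) gives $\frac1\pi\int_0^{2\pi}Q(A\cos t)e^{-jnt}dt=a_n$. The sum in (2) retains only the harmonics of $\Phi$ whose order is a multiple of $N$. Thus the bounded function $Z$ of $t_0$ has Fourier series $\sum_ma_{mN-1}e^{jmNt_0}$. By Parseval's identity, $|Z|^2$ has the coefficient $\sum_ma_{mN-1}a_{(m+r)N-1}$ at order $rN$, and no other harmonics. Applying Parseval's identity to $|Z|^2$ gives the variance. $\blacksquare$

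*Remark (the selection rule of [1]).* The theorem in [1, App. C] is not used above, but it has a short proof. For positive odd $I,U,H,L$, it concerns the fourfold sum
$$E\big[\operatorname{Re}(X_I\overline{X_U})\operatorname{Re}(X_H\overline{X_L})\big],\qquad X_I=\sum_i\cos(It_i)\,e^{jt_i}.$$
By geometric summation, $X_1=N/2$, and $X_I=0$ unless $I\equiv\pm1\pmod N$. So if $N>1+\max\{I,U,H,L\}$, the sum is $N^4/16$ when all four orders equal $1$, and is zero otherwise.

The statement in [1] omits this restriction on $N$, but some restriction is needed. The choice $I=U=2N+1$, $H=L=1$ also gives $N^4/16$. The conclusions of [1] for $N\to\infty$ are unaffected, as Appendix A shows.

## Appendix D. The Envelope: Proof of Proposition 2

By scaling, take $\Delta=1$. On $(0,\tau_1]$ we have $g=-A/2$, so $|\operatorname{bias}|=A^2\le\frac14<b_1=\frac12$.

*(a)* By (3), $g$ is continuous, and it is strictly concave on each $[\tau_n,\tau_{n+1}]$. By Theorem 1(c), it is negative at both ends of this interval and positive at the midpoint. It therefore has exactly two zeros there, has no interior local minimum, and increases as $A$ moves inward from either end. This proves (a).

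*(b)* Let $\tau_n\le A\le T:=\tau_{n+1}$. By (3) and (B.1),
$$\operatorname{bias}(A,1)=\frac8\pi S(A)+4g^2,\qquad S(A)=\sum_{k=1}^n\sqrt{A^2-\tau_k^2}-\frac{\pi A^2}4 .$$
Since $S$ is concave on this interval, the bias is at least $-\max\{b_n,b_{n+1}\}$. It remains to show that the bias is at most $b_{n+1}$ when $g>0$.

In the alternating sum for $S$, the first $2n-1$ terms have a negative total. Term $2n+1$, if present, is also negative. Hence $S\le c_{2n}$.

Piece $2n$ is $[\tau_n,A']$, where $A'=\min\{A,n\}$. Put $a=A'-\tau_n$. At $s=A'-u$ in this piece, $q=\frac12-a+u$ and $w\le s/\sqrt{A'^2-s^2}\le\sqrt{A/(2u)}$. Thus
$$S\le\sqrt{\frac A2}\int_0^a\frac{\frac12-a+u}{\sqrt u}\,du=\sqrt{\frac A2}\Big(\sqrt a-\frac43a^{3/2}\Big)\le\frac{\sqrt{2A}}6,$$
where the maximum over $a$ is at $a=\frac14$. Using $g=2S/(\pi A)$, we get
$$\operatorname{bias}(A,1)\le\frac8\pi\Big(\frac{\sqrt{2A}}6+\frac1{9\pi A}\Big)\le\frac8\pi\Big(\frac{\sqrt{2T}}6+\frac1{9\pi T}\Big), \tag{D.1}$$
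because the middle expression is increasing for $A\ge\frac12$.

Now take the amplitude to be $T$. Let $\psi(u)=\frac12\langle u\rangle(1-\langle u\rangle)\ge0$, where $\langle u\rangle$ is the fractional part. Then $q(T-u)=-\psi'(u)$ almost everywhere. Integrating (B.1) by parts, with both boundary terms zero, gives
$$-S(T)=\int_0^T\psi(u)\,\frac{T^2}{\big(u(2T-u)\big)^{3/2}}\,du .$$
The fraction is at least $\sqrt T\,(2u)^{-3/2}$ on $(0,1]$, and at least $1/T$ on $[1,\frac32]$. These two intervals alone give
$$b_{n+1}=-\frac8\pi S(T)\ge\frac8\pi\Big(\frac{\sqrt{2T}}6+\frac1{24T}\Big).$$
Since $24<9\pi$, this exceeds the right side of (D.1). $\blacksquare$

## Appendix E. The Offset: Proof of Proposition 3

Adding a multiple of $\Delta$ to $d$ changes neither $Z$ nor $g_d$, so assume $|d|\le\Delta/2$. Then $|Q(A\cos t+d)|\le(p+1)\Delta$. Also
$$A+2g_d=\frac1\pi\int_0^{2\pi}Q(A\cos t+d)\cos t\,dt\ge0,$$
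because $Q$ is nondecreasing. The estimates in Appendix A now apply with $p+1$ in place of $p$.

Since $q$ is odd,
$$g_d=\frac1{\pi A}\int_0^A\big[q(s+d)+q(s-d)\big]w(s)\,ds .$$
Treat the two terms separately, cutting where $s\pm d$ is a multiple of $\Delta/2$. The first piece may now be short, but its reflection still lies inside the second piece whenever the second has full length. The signs still alternate. So Appendix B bounds each integral in modulus by $\frac\Delta2\min\{A,\sqrt{A\Delta}\}$, and $|g_d|\le G$. $\blacksquare$
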